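# SPARSE SCHILDERS FACTORIZATIONS FOR SADDLE-POINT MATRICES WITH NETWORK-LIKE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schilders factorization of a saddle-point matrix requires a column basis of the constraint matrix and the Cholesky factor of the resulting reduced Hessian, which is often nearly full. We ask how sparse this factor can be made by choosing the basis well. Let the saddle-point matrix have order $N$ and a bounded number of nonzeros per row, and let $F$ be the size of the smallest symbolic Cholesky factor of its pattern. If the constraint matrix has at most two nonzeros per column, we show that some basis gives a factor with $O(F\log^6N)$ entries. The same bound is proved for several standard Stokes discretizations. With three nonzeros per column it fails: there are matrices with $F=O(N\log N)$ whose reduced Hessian has $\Omega(N^{3/2})$ nonzeros for every basis. The exponent $3/2$ is sharp.

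**Key words.** saddle-point systems, constraint preconditioners, null-space method, fill, nested dissection, spanning trees

**AMS subject classifications.** 65F05, 65F50, 05C85

## 1. Introduction

Constrained optimization problems and mixed finite element methods lead to linear systems with coefficient matrix

$$
\mathcal A=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric, $B\in\mathbb R^{m\times n}$, and $A$ is positive definite on the nullspace of $B$. A constraint preconditioner [15] has the same form, with an approximation $G$ in place of $A$. Everything below applies to either matrix.

Suppose that the columns are permuted so that $B=[B_1\ B_2]$ with $B_1$ nonsingular. The Schilders factorization [7, 22], like the other null-space factorizations [20], reduces a solve with $\mathcal A$ to solves with $B_1$, $B_1^T$, and the *reduced Hessian*

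$$
D_2=Z^TAZ,\qquad Z=\begin{bmatrix}-B_1^{-1}B_2\\ I\end{bmatrix}.\tag{1.2}
$$

Dollar and Wathen [7] compared this with a sparse LU factorization of the whole matrix. For one of their Stokes problems, with $G=I$, the LU factors had 211,006 nonzeros, while the Schilders factorization needed 46,971,065. Almost all of these were in the factors of $D_2$. The block $B_1$ had been selected by a pivoted factorization of $B^T$. Is such a loss inherent in the method, or can it be avoided by a different $B_1$?

Earlier work has mostly aimed at a sparse $Z$ [6, 13] or a sparse $B_1^{-1}$ [19]. When $B$ is the incidence matrix of a network, $B_1$ is a spanning tree and the columns of $Z$ are its fundamental cycles; see [3] for an application. Stern and Vavasis [25] used nested dissection to obtain $O(n^{3/2})$ nonzeros in $Z$ for planar networks and $O(n\log n)$ for grids. Low-stretch spanning trees [2, 10] give a nearly linear count for every network. A sparse $Z$ does not imply a sparse $D_2$, however, since a single full row of $Z$ can fill $Z^TZ$.

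Kolman [16] approximately minimizes the largest number of cycles through one arc, for bounded degree. A bound of this kind limits the longest row of $Z$, but not the total length of the cycles. The number of nonzeros of $Z^TZ$ is itself the objective of the cycle intersection problem of Dubinsky, Massri, and Taubin [9], for which general lower bounds are given in [8]. Solomonik [23] obtains sparse factorizations by applying a variant of Schilders' method locally within a tree decomposition, without forming the single matrix (1.2). We know of no earlier result that brings the factor of (1.2) close to the minimum fill of (1.1).

We prove such a result when $\mathcal A$ has a bounded number of nonzeros per row and $B$ belongs to a class that includes all matrices with at most two nonzeros per column. The pattern of $A$ need not be related to that of $B$. Section 2 converts a good ordering of $\mathcal A$ into vertex weights. Section 3 describes the spanning tree that we build from these weights, and section 4 selects the basis and proves the main theorem. In section 5 we determine the worst case, up to logarithms, for general constraints. Section 6 treats Stokes elements and regular grids.

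## 2. Fill and vertex weights

Let $\Gamma$ be the graph of $\mathcal A$. Its vertex set $V$ consists of the $n$ columns and $m$ rows of $B$, and we put $N=n+m$. A column *meets* a row if the corresponding entry of $B$ is nonzero. We write $\Delta\ge1$ for an upper bound on the degrees in $\Gamma$. Two subsets of $V$ *touch* if they intersect or are joined by an edge.

For any graph $H$, let $\operatorname{fill}(H)$ be the least number of entries, diagonal included, in a symbolic Cholesky factor of $H$ over all orderings. Equivalently, it is the least number of vertices plus edges in a chordal supergraph of $H$. We set

$$
F=\operatorname{fill}(\Gamma),\qquad \lambda=1+\log_2N .
$$

We shall use the path theorem of Rose, Tarjan, and Lueker [21]: if $g$ precedes $f$, then $(f,g)$ is an entry of the symbolic factor exactly when $f$ and $g$ are joined by a path whose interior vertices all precede $g$.

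A *basis* is a maximal independent set of columns of $B$. For each nonbasic column $f$, let $z_f$ be the null vector that equals 1 at $f$ and 0 at the other nonbasic columns. These vectors are the columns of $Z$. Redundant rows of $B$ do not affect them, so we allow such rows to be retained.

The *reduced graph* $R$ has the nonbasic columns as vertices, with $f$ and $g$ adjacent when the supports of $z_f$ and $z_g$ touch. It contains the graph of $D_2$. Our aim is to make $\operatorname{fill}(R)$ small.

Fix a chordal supergraph $\widehat\Gamma$ of $\Gamma$ that attains $F$. Every chordal graph has a clique whose removal leaves components with at most half of the vertices [14]. We apply this fact recursively, in the spirit of [1]. The components of $\widehat\Gamma$ are called *cells*. In each cell $C$ we choose such a clique $S_C$, and the components of $\widehat\Gamma[C\setminus S_C]$ are again cells.

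The sets $S_C$ partition $V$, and each vertex lies in at most $\lambda$ cells. Two cells either are nested or do not touch. If $Q$ is connected in $\Gamma$ and $C$ is the smallest cell containing it, then $Q$ intersects $S_C$. Since the $S_C$ are disjoint cliques of $\widehat\Gamma$,

$$
\sum_C|S_C|^2\le 2F.\tag{2.1}
$$

For a function $w$ on $V$ we write $w(Q)=\sum_{v\in Q}w(v)$.

**LEMMA 2.1.** *There are weights $1\le w(v)\le N$ such that $w(V)\le2\sqrt\lambda\,F$ and*

$$
w(Q)\le\sqrt\lambda\,\max_{v\in Q}w(v)^2\tag{2.2}
$$

*for every set $Q$ that is connected in $\Gamma$.*

*Proof.* Let $W(C)=\sum_{C'\subseteq C}|S_{C'}|^2$, where $C'$ ranges over cells. Put $w(v)=W(C)^{1/2}$ for $v\in S_C$, so that $1\le w(v)\le N$. By the Cauchy–Schwarz inequality,

$$
w(C)=\sum_{C'\subseteq C}|S_{C'}|\,W(C')^{1/2}\le W(C)^{1/2}\Big(\sum_{C'\subseteq C}W(C')\Big)^{1/2}\le\sqrt\lambda\,W(C).
$$

Summing over the components of $\widehat\Gamma$ and using (2.1) bounds $w(V)$. If $C$ is the smallest cell containing $Q$, then $Q$ has a vertex of weight $W(C)^{1/2}$, which gives (2.2). □

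Let $\Gamma_r$ be the subgraph of $\Gamma$ induced by the vertices of weight at most $r$. The next lemma shows that the fill is small provided that null vectors of large weight are rare in every component of every $\Gamma_r$.

**LEMMA 2.2.** *Fix a basis and let $\alpha\ge1$. Suppose that each nonbasic column $f$ is given a number $s_f$ and a connected set $P_f\subseteq V$ containing the support of $z_f$, and that*

1. *$w(P_f)\le s_f$;*
2. *for each $r\in\{1,2,4,\dots\}$ and each component $Q$ of $\Gamma_r$, at most $\alpha w(Q)/r$ nonbasic columns $f\in Q$ satisfy $r/2<s_f\le r$.*

*If $R$ is ordered by increasing $s_f$, its symbolic factor has at most $(4+2\Delta)\alpha\sqrt\lambda\sum_fs_f$ entries. Moreover,*

$$
\sum_fs_f\le\alpha w(V)\big(1+\log_2(\alpha w(V))\big).\tag{2.3}
$$

*Proof.* Say that $g$ has *scale* $r$ if $r$ is the power of two with $r/2<s_g\le r$. In that case $P_g$ lies in a component of $\Gamma_r$. By condition 2, at most $\alpha w(V)/r$ columns have scale $r$, and none do if $r>\alpha w(V)$. This proves (2.3).

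We now count the entries $(f,g)$ in row $f$ of the factor, including the diagonal. Let $g\ne f$ have scale $r$. The path theorem gives a path $f,g_1,\dots,g_t=g$ in $R$ with $s_{g_i}\le r$ for all $i$. The sets $P_{g_i}$ lie in $\Gamma_r$ and consecutive ones touch. They therefore lie in one component $Q$ of $\Gamma_r$, and $Q$ touches $P_f$. The same conclusion is immediate for $g=f$. By condition 2 and (2.2), each such $Q$ contains at most $\alpha\sqrt\lambda\,r$ columns of scale $r$.

Let $h_r$ be the number of vertices of $P_f$ with weight greater than $r$. If $h_r=0$, exactly one component of $\Gamma_r$ touches $P_f$. Otherwise, since $P_f$ is connected, every component that touches $P_f$ is adjacent to one of these $h_r$ vertices. In both cases there are at most $1+\Delta h_r$ such components.

Only scales $r<2s_f$ occur in row $f$, and their sum is less than $4s_f$. Also,

$$
\sum_r rh_r=\sum_{v\in P_f}\ \sum_{r<w(v)}r\le2w(P_f)\le2s_f .
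$$

Hence row $f$ has at most $\alpha\sqrt\lambda\sum_{r<2s_f}r(1+\Delta h_r)\le(4+2\Delta)\alpha\sqrt\lambda\,s_f$ entries. □

## 3. A hierarchical spanning tree

Condition 2 of Lemma 2.2 is local, so a bound on the average stretch of a tree does not supply it. We need a guarantee for each cluster of the recursion that builds the tree. The construction below is the star decomposition of Elkin, Emek, Spielman, and Teng [10], carried out with the exponential shifts of Miller, Peng, and Xu [18]; this combination appears in [4]. We include a proof of the form that we use.

**LEMMA 3.1.** *Let $H$ be a connected graph with at most $N$ vertices, $N\ge2$, and edge lengths $1\le\ell(e)\le N^2$. Parallel edges are allowed. There are a spanning tree $T$ and a recursive partition of the vertex set into clusters, ending in singletons, such that each nonsingleton cluster $X$ has a center and a radius $\rho(X)\ge1$ with the following properties.*

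1. *The induced subgraph $T[X]$ is a tree in which every vertex is within distance $2\rho(X)$ of the center.*
2. *Every nonsingleton child $X'$ of $X$ has $\rho(X')\le\frac34\rho(X)$.*
3. *The number of edges joining different children of $X$ is $O(\ell(X)\log^2N/\rho(X))$, where $\ell(X)$ is the total length of the edges of $H[X]$.*

*They can be found in expected polynomial time.*

*Proof.* Put $h=1+\lceil3\log_{4/3}N\rceil$ and $\varepsilon=1/(12h)$. Start from the whole vertex set with any center.

Given a connected nonsingleton cluster $X$ with center $x_0$, let $d(v)$ be the distance from $x_0$ to $v$ in $H[X]$, and let $\rho=\rho(X)=\max_v d(v)$. By averaging, there is an $r_0\in[\rho/3,2\rho/3]$ for which at most $3\ell(X)/\rho$ edges join

$$
X_0=\{v\in X:d(v)\le r_0\}\quad\text{to}\quad Y=X\setminus X_0 .
$$

The set $X_0$ is one child, with center $x_0$.

Fix a shortest-path tree of $H[X]$ rooted at $x_0$. Let $U$ consist of the vertices of $Y$ whose parents lie in $X_0$. Writing $d_Y$ for distance in $H[Y]$, we have $d(v)=\min_{s\in U}(d(s)+d_Y(s,v))$ for $v\in Y$.

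Draw independent exponential variables $\delta_s$, $s\in U$, with mean $\mu=\varepsilon\rho/(3\ln N)$. Assign each $v\in Y$ to the $s$ that minimizes

$$
\phi_s(v)=d(s)+d_Y(s,v)-\delta_s .
$$

The minimizer is almost surely unique. If $v$ is assigned to $s$, then so is every vertex on a shortest path from $s$ to $v$ in $H[Y]$. Each nonempty class $X_s$ therefore contains $s$ and preserves the distances from $s$. We make it a child with center $s$, and add to $T$ the edge from $s$ to its parent.

An edge $uv$ of $H[Y]$ joins different classes only if the two smallest values of $\phi_s(u)$ differ by at most $2\ell(uv)$. Condition on all shifts other than $\delta_s$. Then $s$ is the minimizer at $u$ exactly when $\delta_s$ exceeds a fixed threshold. Given this event, the excess is at most $2\ell(uv)$ with probability at most $2\ell(uv)/\mu$, by the memoryless property. Summing over $s$ and over the edges, the expected number of edges between classes is at most $2\ell(X)/\mu$.

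Also, $\max_s\delta_s>\varepsilon\rho$ with probability at most $N^{-2}$. Thus, with probability at least $1/4$, all shifts are at most $\varepsilon\rho$ and at most $4\ell(X)/\mu$ edges join different classes. We repeat the draw until this happens. Property 3 follows, and

$$
d(s)+d_Y(s,v)\le d(v)+\varepsilon\rho\qquad(v\in X_s).\tag{3.1}
$$

Let $\rho_0$ and $\rho_s$ be the radii of $X_0$ and $X_s$, taken as zero for singletons. Since $\rho_0\le r_0<d(s)$, inequality (3.1) gives

$$
\rho_0\le\tfrac23\rho,\qquad\rho_s\le(\tfrac23+\varepsilon)\rho\le\tfrac34\rho,\qquad\rho_0+\rho_s\le(1+\varepsilon)\rho .
$$

This proves property 2. Nonzero radii lie in $[1,N^3]$, so the recursion has depth at most $h$.

By construction $T[X]$ is a tree. Put $\eta_j=(1+\varepsilon)^j-1$. We claim that $d_T(x_0,v)\le d(v)+\eta_j\rho$ whenever the recursion below $X$ has depth at most $j$. This is trivial for $j=0$. For $j\geq1$ and $v\in X_0$ it follows at once by induction. For $v\in X_s$, apply the induction hypothesis in $X_0$ and in $X_s$ to obtain

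$$
d_T(x_0,v)\le d(s)+d_Y(s,v)+\eta_{j-1}(\rho_0+\rho_s)\le d(v)+\big(\varepsilon+(1+\varepsilon)\eta_{j-1}\big)\rho=d(v)+\eta_j\rho .
$$

As $\eta_h<1$, property 1 follows. □

## 4. Choice of the basis

Call a column of $B$ a *link* if it has exactly two nonzeros. The *link graph* has the rows of $B$ as vertices and the links as edges. We say that $B$ is *$k$-linked* if any two rows met by a common column are joined by a path of at most $k$ links.

A matrix with at most two nonzeros per column is 1-linked, whatever the values of its entries. Larger values of $k$ will be needed in section 6. In this section, constants in $O(\cdot)$ depend only on $\Delta$ and $k$.

A spanning tree of the link graph need not be a basis. Completing it arbitrarily is not safe, because many null vectors might then use the same added column. We therefore use the tree only to decide the order in which columns are examined.

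**ALGORITHM 4.1** (basis selection for a $k$-linked matrix).

1. *With $w$ from Lemma 2.1, let $\widehat w(i)$ be the total weight of row $i$ and the columns that meet it. Give a link with rows $i,j$ the length $\max(\widehat w(i),\widehat w(j))$.*
2. *Apply Lemma 3.1 to each component of the link graph, and let $T$ be the resulting forest. A singleton cluster $\{i\}$ is given center $i$ and radius $\widehat w(i)$.*
3. *For each nonzero column $f$, join one of its rows to each of the others by a path of at most $k$ links. If $f$ is a link, use $f$ itself. Let $X_f$ be the smallest cluster that contains these paths and the rows of $f$.*
4. *Examine the nonzero columns in order of increasing $|X_f|$, placing edges of $T$ first in case of ties. Accept a column if it is independent of those already accepted.*

The accepted columns form a basis. We first show that each null vector stays next to a bounded number of tree paths.

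**LEMMA 4.2.** *For each rejected column $f$ there are at most $\Delta+\Delta^2$ paths in $T[X_f]$, all ending at the center of $X_f$, such that every column in the support of $z_f$ meets a row on one of them.*

*Proof.* For a cluster $X$, let $\mathcal C(X)$ be the set of nonzero columns $g$ with $X_g\subseteq X$. These columns vanish outside $X$. The edges of $T$ among them are exactly the edges of $T[X]$.

When a column $f$ with $X_f=X$ is examined, each earlier column either belongs to $\mathcal C(X)$ or vanishes on $X$. Hence $f$ is rejected exactly when it is a combination of previously accepted columns of $\mathcal C(X)$, and this combination determines $z_f$. In particular, at every stage the accepted columns of $\mathcal C(X)$ span all the examined columns of $\mathcal C(X)$.

The $|X|-1$ columns of $T[X]$ are independent. Together with any coordinate vector $e_i$, $i\in X$, they span $\mathbb R^X$, as one sees by moving outward from $i$ along the tree. Their span thus contains no coordinate vector.

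We claim that if a column $g\notin T$ is accepted, then all edges of $T[X_g]$ were accepted before it. Let $J$ be the set of columns of $\mathcal C(X_g)$ accepted before $g$. All edges of $T[X_g]$ have already been examined, so the span of $J$ contains them, and it does not contain $g$. It therefore equals the span of $T[X_g]$, and $J\cup\{g\}$ spans $\mathbb R^{X_g}$. If $J$ contained a column $g'\notin T$, the same reasoning applied to $g'$ would put $\mathbb R^{X_{g'}}$ in the span of $J$. That is impossible, since this span contains no coordinate vector. So $J$ consists of $|X_g|-1$ edges of $T[X_g]$, which proves the claim.

Now let $f$ be rejected and put $X=X_f$. Consider the forest on $X$ formed by the accepted edges of $T[X]$. By the claim, every other accepted column of $\mathcal C(X)$ has all its rows in one component of this forest. By independence, each component carries at most one such extra column.

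The accepted columns of $\mathcal C(X)$ thus form a block diagonal matrix, with one block for each component. Only the blocks containing a row of $f$ contribute to $z_f$. Consequently $z_f$ involves at most $\Delta$ extra columns.

Mark the rows met by $f$ or by these extra columns. There are at most $\Delta+\Delta^2$ of them. The remaining columns in the support of $z_f$ form a subforest of $T[X]$. Every leaf of this subforest is marked, since otherwise its equation in $Bz_f=0$ would have exactly one nonzero term. The subforest is therefore covered by the paths from the marked rows to the center. □

We can now prove the main result.

**THEOREM 4.3.** *Let the graph of $\mathcal A$ have maximum degree at most $\Delta$, and let $B$ be $k$-linked. For the basis given by Algorithm 4.1,*

$$
\operatorname{fill}(R)=O(F\log^6N).
$$

*In particular, $D_2$ can be ordered so that its Cholesky factor has $O(F\log^6N)$ nonzeros. The matrix $Z$ has $O(F\log^{7/2}N)$ nonzeros, and $D_2$ can be formed from $Z$ and factored in $O(F^{3/2}\log^9N)$ flops.*

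*Proof.* We verify the conditions of Lemma 2.2 with $\alpha=O(\log^2N)$.

For a zero column $f$, take $P_f=\{f\}$ and $s_f=w(f)$. Condition 1 holds, and these columns contribute at most $2w(Q)/r$ to the count in condition 2.

For any other nonbasic $f$, let $P_f$ consist of the rows on the paths of Lemma 4.2 and all columns that meet them. This set is connected and contains the support of $z_f$. Property 1 of Lemma 3.1 and the definition of the lengths give

$$
\widehat w(i)\le2\rho(X)\qquad(i\in X).\tag{4.1}
$$

They also show that the sum of $\widehat w$ along each of the paths is at most $4\rho(X_f)$. Condition 1 therefore holds with $s_f=8\Delta^2\rho(X_f)$.

We next count the columns assigned to a cluster $X$. If $X_f=X$ and $X$ is not a singleton, one of the paths chosen for $f$ in step 3 contains a link joining different children of $X$. A given link is used in step 3 only by columns within distance $2k$ of it in $\Gamma$, and so by $O(1)$ columns. Since $\ell(X)\le\Delta\widehat w(X)$, property 3 of Lemma 3.1 gives

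$$
\#\{f:X_f=X\}=O\!\left(\frac{\widehat w(X)\log^2N}{\rho(X)}\right).\tag{4.2}
$$

For a singleton the left side is at most $\Delta$, so (4.2) remains valid.

Fix $r$ and a component $Q$ of $\Gamma_r$. Let $\mathcal X$ be the set of clusters $X_f$ for which $f\in Q$ is nonbasic and $r/2<s_f\le r$. By (4.1), the rows of such a cluster and the columns that meet them all have weight at most $r$. They form a connected set containing $f$, so they lie in $Q$.

By property 2 of Lemma 3.1, a row belongs to at most three nonsingleton clusters of $\mathcal X$. It also belongs to at most one singleton. Each column contributes to $\widehat w$ at no more than $\Delta$ rows. Hence

$$
\sum_{X\in\mathcal X}\widehat w(X)\le4\Delta\,w(Q).
$$

Every $X\in\mathcal X$ has $\rho(X)>r/(16\Delta^2)$. Summing (4.2) over $\mathcal X$ now gives condition 2 with $\alpha=O(\log^2N)$.

Lemma 2.1 and (2.3) yield $\sum_fs_f=O(F\log^{7/2}N)$. This bounds the number of nonzeros of $Z$, because $w\ge1$. By Lemma 2.2 the symbolic factor has $\Phi=O(F\log^6N)$ entries.

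Finally, the entries of a column of this factor, and the nonzeros of a row of $Z$, each index a clique of the filled graph. Each therefore number at most $\sqrt{2\Phi}$. Forming $Z^TAZ$ takes $O(\sqrt\Phi)$ flops per nonzero of $Z$, and the factorization takes $O(\Phi^{3/2})$ flops. □

An optimal ordering of $\Gamma$ is not needed in order to use the theorem. Starting from any ordering, the construction runs in expected polynomial time, counting arithmetic operations, and the bounds hold with $F$ replaced by the size of that ordering's factor. The basis depends on $A$ only through its pattern, so it can be kept when the values of $A$ change.

If $\Gamma$ is planar, then $F=O(N\log N)$ [17], and the theorem gives a factor with $O(N\log^7N)$ entries. Taking $A=I$, we obtain a consequence for the problem of [9]. Every connected planar graph of bounded degree with $n$ edges has a spanning tree with only $O(n\log^7n)$ intersecting pairs of fundamental cycles.

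The degree bound cannot be omitted. Let $A=I$ and let $B$ be the incidence matrix of $K_{2,t}$. Then $F=O(t)$, but for every spanning tree all $t-1$ fundamental cycles share an arc.

## 5. General constraints and lower bounds

Without an assumption on $B$, we can still select the basis from the bottom of the cell hierarchy upward. The idea is that of Stern and Vavasis [25].

**THEOREM 5.1.** *If the graph of $\mathcal A$ has maximum degree at most $\Delta$, then some basis satisfies*

$$
\operatorname{fill}(R)\le\Delta n\sqrt{2\lambda F}\le\Delta\sqrt{2\lambda}\,F^{3/2}.
$$

*Proof.* Let $C_f$ be the smallest cell containing column $f$ and the rows that it meets. Examine the columns in order of increasing $|C_f|$, accepting each one that is independent of those already accepted. Every column before $f$ either lies in $C_f$ together with its rows or vanishes on the rows of $C_f$. Thus $z_f$ is supported in $C_f$.

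It follows that $f$ and $g$ can be adjacent in $R$ only if $C_f$ and $C_g$ are nested. Elimination in the order of examination preserves this property. Column $g$ of the factor therefore involves only those $f$ with $C_f\supseteq C_g$.

If $C_f=C$, then $f$ or one of its rows lies in $S_C$, so there are at most $\Delta|S_C|$ such columns. By (2.1) and the Cauchy–Schwarz inequality, $\sum_{C\supseteq C_g}|S_C|\le\sqrt{2\lambda F}$. Summing over $g$ and using $n\le F$ completes the proof. □

We shall show that this bound is attained, up to logarithms, with three nonzeros per column. Both lower bounds in this section use

$$
A=I,\qquad B=[B_0\ \ B_0].\tag{5.1}
$$

A basis of $B$ consists of one copy of each column in a basis of $B_0$. If $g$ is basic and $g'$ is its other copy, then $z_{g'}=e_{g'}-e_g$. If neither copy of $f$ is basic, then $z_f$ is a fundamental null vector of $B_0$, placed on $f$ and the basic copies. For such $f$,

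$$
z_{g'}^Tz_f=-(z_f)_g .\tag{5.2}
$$

Hence every nonzero of $z_f$ in a basic position produces its own nonzero below the diagonal of $D_2$.

**THEOREM 5.2.** *For infinitely many $n$ there is a matrix (1.1) with $A=I$, $\Delta=6$, and $F=O(n\log n)$ such that*

- *$B$ has full row rank, entries in $\{0,\pm1\}$, and at most three nonzeros per column;*
- *for every basis, $D_2$ has at least $n^{3/2}/40$ nonzeros below its diagonal.*

*Proof.* For $p\ge1$, let $B_0$ be the matrix of the upwind equations

$$
x_{i,j}-x_{i,j-1}-x_{i-1,j}=0,\qquad1\le i\le2p,\quad0\le j<4p .
$$

Here $x_{i,-1}=0$, and $x_{0,j}=0$ for $j\ge p$. The unknowns are the $8p^2$ values with $i\ge1$ and the $p$ initial values $x_{0,0},\dots,x_{0,p-1}$. The initial values are free and determine the rest, so $B_0$ has full row rank and nullity $p$. Each unknown occurs in at most three equations.

Define $\mathcal A$ by (5.1), so that $n=16p^2+2p$. The graph $\Gamma$ has at most three vertices at each point of a rectangular grid, and its edges join equal or neighboring points. Nested dissection [12] gives $F=O(n\log n)$.

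Let $x\ne0$ satisfy $B_0x=0$, and put $u(t)=\sum_{l<p}x_{0,l}t^l\ne0$. Then $x_{i,j}$ is the coefficient of $t^j$ in $u(t)/(1-t)^i$. For $i\ge1$ and all $j\ge p$, this coefficient equals

$$
\sum_{l<p}x_{0,l}\binom{j-l+i-1}{i-1},
$$

which is a polynomial in $j$ of degree less than $i$. If $i>p$, the polynomial is nonzero, since otherwise $(1-t)^i$ would divide $u$.

Thus, for each $i$ with $p<i\le2p$, at most $2p-1$ of the $3p$ entries $x_{i,j}$ with $p\le j<4p$ vanish. Every nonzero null vector of $B_0$ therefore has at least $p(p+1)$ nonzeros.

For any basis of $B$, there are $2p$ columns $f$ with neither copy basic. Each corresponding $z_f$ has at least $p^2$ nonzeros in basic positions. By (5.2), $D_2$ has at least $2p^3\ge n^{3/2}/40$ nonzeros below its diagonal. □

For networks, at least one logarithm is needed in Theorem 4.3. We use the following result of Alon, Karp, Peleg, and West [2]: for every spanning tree of the $q\times q$ grid, the fundamental cycles have total length $\Omega(q^2\log q)$.

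**THEOREM 5.3.** *There are arbitrarily large planar networks of bounded degree for which, with $A=I$ and $B$ the incidence matrix, $F=O(n)$ but $D_2$ has $\Omega(n\log n)$ nonzeros for every basis.*

*Proof.* Replace each edge of the $q\times q$ grid by a path of $L=\lceil\log_2q\rceil$ arcs. Let $B_0$ be the incidence matrix and use (5.1). Then $n=\Theta(q^2L)$.

Eliminating the interior of each doubled path from one end to the other costs $O(1)$ entries per vertex and leaves the original grid. Hence $F=O(n+q^2\log q)=O(n)$.

A spanning tree of the subdivided grid omits at most one arc of each path. The paths that it contains entirely form a spanning tree of the grid. Its fundamental cycles therefore have total length $\Omega(Lq^2\log q)$, and (5.2) gives the result. □

## 6. Model problems

The marker-and-cell scheme, and the lowest-order Raviart–Thomas and Crouzeix–Raviart elements with piecewise constant pressures, have at most two nonzeros in each column of $B$. Theorem 4.3 applies to them directly. For richer pressure spaces we first group the constraints, following the macroelement idea of Stenberg [24].

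Suppose that the rows of $B$ are partitioned into groups $I_a$, each of diameter at most $k$ in $\Gamma$. Suppose also that for each $a$ there is a set $J_a$ of $|I_a|-1$ independent columns that vanish outside $I_a$. Choose $y_a\ne0$ supported on $I_a$ and orthogonal to these columns. The *condensed matrix* $B'$ has rows $y_a^TB$, with the columns in $\bigcup_aJ_a$ removed.

**COROLLARY 6.1.** *Let the graph of $\mathcal A$ have maximum degree at most $\Delta$, and suppose that $B$ has such a grouping for which $B'$ is $k$-linked. Then some basis of $B$ satisfies $\operatorname{fill}(R)=O(F\log^6N)$, with a constant depending only on $\Delta$ and $k$.*

*Proof.* Choose $i_a\in I_a$ at which $y_a$ is nonzero. The square submatrix with rows $I_a\setminus\{i_a\}$ and columns $J_a$ is nonsingular. These equations express the variables in $\bigcup_aJ_a$ in terms of the remaining variables $x'$, say $x=Z_0x'$. Then $Bx=0$ exactly when $x=Z_0x'$ and $B'x'=0$. Any basis of $B'$, together with all the $J_a$, is therefore a basis of $B$, and $Z=Z_0Z'$.

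Let $\Gamma'$ be the saddle-point graph with constraint matrix $B'$ in which two variables are adjacent when the supports of their columns in $Z_0$ touch in $\Gamma$. Its reduced graph contains $R$.

Column $f$ of $Z_0$ is supported within distance $k+2$ of $f$. If we identify row $a$ of $B'$ with $i_a$, adjacent vertices of $\Gamma'$ are thus within distance $t=2k+5$ in $\Gamma$. Balls of radius $t$ in $\Gamma$ have at most $b$ vertices, where $b$ depends only on $\Delta$ and $k$. So $\Gamma'$ has degree at most $b$.

Chordal graphs are exactly the intersection graphs of subtrees of a tree [11]. Represent $\widehat\Gamma$ in this way. Assign to each vertex of $\Gamma'$ the union of the subtrees belonging to its ball of radius $t$, which is again a subtree. The new intersection graph is chordal and contains $\Gamma'$. Each vertex or edge of $\widehat\Gamma$ accounts for at most $b^2$ of its vertices and edges. Hence $\operatorname{fill}(\Gamma')\le b^2F$, and Theorem 4.3 applied to $\Gamma'$ gives the result. □

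We check the hypotheses for some common two-dimensional Stokes elements.

For $P_2$–$P_0$ and $Q_2$–$P_0$, take a conforming mesh of a Lipschitz polygon with a bounded number of elements at each vertex. At least one midside velocity component on each interior edge has nonzero flux across it, and so is a link. These links connect the elements around each vertex. Thus $B$ is $k$-linked with $k$ bounded.

For $Q_2$–$P_{-1}$ on such a mesh of rectangles, let each element be a group and let $J_a$ consist of its two bubble velocities. Then $y_a$ represents the constant pressure, and $B'$ is the $Q_2$–$P_0$ matrix without its bubble columns.

For $Q_2$–$Q_1$ on a tensor-product mesh of a rectangle, with at least two elements in each direction, divide the pressure nodes into rectangular groups with three to five nodes per side. Consider a pressure orthogonal to the columns of all velocities interior to the rectangle spanned by one group. The element bubbles force its gradient to vanish at each element center. The tangential midside velocities force its derivative along each interior edge to vanish. The pressure is therefore constant on the group, and a suitable $J_a$ exists. A bubble velocity in an element lying between two side-by-side groups is a link of $B'$. Every column meets at most a $2\times2$ array of groups, so $B'$ is 2-linked.

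On regular grids the extra logarithms can be removed by an explicit tree. The hypothesis on $A$ in the next theorem covers both $G=I$ and the marker-and-cell Laplacian.

**THEOREM 6.2.** *Fix $d\ge2$. Let $B$ be the incidence matrix of the $d$-dimensional grid with $q=2^{J+2}-3$ nodes per side. Suppose that $A$ couples two arcs only if an end of one is equal or adjacent to an end of the other. Then*

$$
\min_{\text{bases}}\operatorname{fill}(R)=\begin{cases}\Theta(n\log n),&d=2,\\ \Theta(n^{2-2/d}),&d\ge3.\end{cases}
$$

*For a basis attaining this order, $D_2$ can be factored in $O(n^{3-3/d})$ flops. When $A=I$, the lower bounds hold for the number of nonzeros of $D_2$ itself.*

*Proof.* The whole grid is a *box* of level $J$. For a box $X$ of level $j\ge1$, let $M(X)$ be the union of its $d$ middle hyperplanes. Let $S(X)$ consist of the nodes of $X$ within distance 1 of $M(X)$. Removing $S(X)$ leaves $2^d$ boxes of level $j-1$. A box of level 0 is a single node, and for it we put $S(X)=M(X)=X$. Disjoint boxes are at distance at least 4 from each other.

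Take any spanning tree of the connected set $M(X)$, and attach each node of $S(X)\setminus M(X)$ to it as a leaf. For each child $X'$ of $X$, add one arc between $S(X')$ and $S(X)$. Such an arc exists because $S(X')$ meets every face of $X'$. The result is a spanning tree of the grid.

A nontree arc $f$ has its ends in $S(X)$ and $S(X')$ for some $X'\subseteq X$. Assign $f$ to $X$ and give it the level of $X$. A box of level $j$ receives $O(2^{j(d-1)})$ arcs. The cycle of $f$ passes through the separators of the boxes between $X'$ and $X$. In each separator it follows a path whose interior nodes lie on the middle hyperplanes.

Order the nontree arcs by increasing level. Let $f$ have level $l$, and let $(f,g)$ be an entry of the factor with $g$ of level $j\le l$. By the path theorem and the spacing of the boxes, the cycle of $f$ comes within distance 1 of the box of $g$.

We count the boxes of level $j$ for which this can happen. The part of the cycle in separators of level at most $j$ lies in a single such box. In a separator of higher level, the middle hyperplanes are at distance at least 2 from every box of level $j$. Only the two ends of the path in that separator can be closer, and each is close to at most one box. There are thus at most $1+2(l-j)$ boxes, and row $f$ has

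$$
\sum_{j\le l}\big(1+2(l-j)\big)\,O(2^{j(d-1)})=O(2^{l(d-1)})
$$

entries.

There are $2^{(J-l)d}$ boxes of level $l$, so the factor has $O\big(\sum_l2^{(J-l)d}2^{2l(d-1)}\big)$ entries. This is the stated upper bound. A row with $c$ entries can be computed in $O(c^2)$ flops, so the work is $O\big(\sum_l2^{(J-l)d}2^{3l(d-1)}\big)=O(n^{3-3/d})$.

For the lower bounds, take any spanning tree. If two fundamental cycles share an arc, their common arcs form a path. They are then adjacent in $R$, and $z_f^Tz_g\ne0$. It suffices to count such pairs.

Since the tree has degree at most $2d$, removing a suitable arc splits it into two parts with at least $(q^d-1)/(2d)$ nodes each. By the edge-isoperimetric inequality for the grid [5], the parts are joined by $\Omega(q^{d-1})$ arcs. The cycles of the nontree arcs among them all contain the removed arc. This gives $\Omega(n^{2-2/d})$ pairs.

Finally, let $d=2$, and suppose that the cycle of $f$ contains $t$ tree arcs. Consider two consecutive ones that do not meet at a corner of the grid. Some unit square contains exactly one of them. The square is a sum of fundamental cycles modulo 2, so some fundamental cycle also contains exactly one of them. There are at least $t-5$ such consecutive pairs. A given fundamental cycle serves at most two, because it meets the tree path of $f$ in an interval. Hence at least $(t-5)/2$ other cycles share an arc with that of $f$. Summing over $f$ and using the bound of [2] quoted in section 5 gives $\Omega(n\log n)$ pairs. □

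## 7. Conclusion

For saddle-point matrices with a bounded number of nonzeros per row, the storage needed by the exact Schilders factorization depends sharply on the kind of constraint. With at most two nonzeros per column of $B$, and for the Stokes elements of section 6, a suitable basis brings the factor of the reduced Hessian within a polylogarithmic multiple of the minimum symbolic fill $F$ of the whole matrix. With three nonzeros per column, the worst case is $F^{3/2}$ up to logarithms. When $G$ is prescribed, changing the basis does not change the constraint preconditioner, so the saving costs no iterations in exact arithmetic.

Our bounds concern sparsity only. For incidence matrices the entries of $Z$ are $0$ and $\pm1$, but in general Algorithm 4.1 does not control the conditioning of $B_1$, and we have not tested it numerically. The worst ratio $\operatorname{fill}(R)/F$ for the best basis of a bounded-degree network lies between orders $\log N$ and $\log^6N$, and its exact growth remains open. We also do not know whether a polylogarithmic ratio holds for all totally unimodular constraint matrices of bounded degree.
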